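# Variable metric algorithms beyond summable variation: strong convergence and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinatewise step sizes confined to an arbitrarily narrow band are shown to make the iteration of an averaged operator converge strongly, with a residual of the optimal order $1/n$. The best worst-case rate that variable metrics can give to the forward-backward algorithm is determined in terms of their conditioning and their total variation. Under the usual summability hypothesis, it is $1/\sqrt n$.

## 1 Introduction

Let $A$ be maximally monotone and let $B$ be cocoercive on a real Hilbert space. The variable metric forward-backward algorithm solves $0\in Ax+Bx$ by iterating
$$x_{n+1}=J_{U_nA}(x_n-U_nBx_n).\tag{1.1}$$
Its convergence theory was developed by Combettes and Vũ [6, 7], and Glaudin [11] extended it to overrelaxed compositions of averaged operators. This theory assumes that
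$$\alpha\,\mathrm{Id}\preccurlyeq U_n\preccurlyeq\mu\,\mathrm{Id}\quad\text{and}\quad(1+\eta_n)U_{n+1}\succcurlyeq U_n,\tag{1.2}$$
where $\alpha>0$ and $(\eta_n)$ is nonnegative and summable. It recovers the guarantees of a constant metric: weak convergence, which need not be strong [10], and residual bounds of order $1/\sqrt n$ (see also [12]). Metrics are varied in order to do better than a constant metric, however, and we ask how much can provably be gained.

Existing metric selection rules provide local superlinear convergence [4], regret-based adaptivity [15], or trajectory-dependent bounds for convex programs [22]. To our knowledge, none improves the worst-case order, or the mode of convergence, for general inclusions. Such improvements have come from modifying the iteration itself by anchoring [13, 16], inertia [3], or restarts [9, 17, 19]. The resulting order $1/n$ is optimal among deterministic methods [19].

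We show that the metric alone suffices, and we determine how much it must vary. Below, $R$ bounds the initial distance to the solution set.

* Suppose that $A$ acts coordinatewise. The case $A=0$ already covers every averaged operator. An explicit rule produces diagonal metrics with $\|U_n-\mathrm{Id}\|\le\delta$ for which (1.1) **converges strongly**. The residual is $O(R/(\sqrt n+\delta n))$, uniformly in the problem and the dimension, and it is $o(1/n)$ on each problem. Under an error bound with unknown constant $\kappa$, it halves every $O(\kappa/\delta)$ iterations, whereas summable variation may require order $\kappa^2$ (Theorem 3.1).
* For general $A$, suppose that $(1-\delta)\mathrm{Id}\preccurlyeq U_n\preccurlyeq\mathrm{Id}$ and $\prod_n(1+\eta_n)\le P$. Up to absolute constants, the best worst-case residual after $N$ iterations is
$$\frac{R}{\min\{\sqrt{PN},\ \sqrt N+\delta N\}}.$$
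Under the speed limit $\eta_n=c/(n+1)$, the order $1/n$ is attainable **if and only if $c\ge2$**. Rank-one corrections of the identity attain both bounds (Theorem 4.3).

Section 2 collects one-step estimates. The diagonal algorithm is analyzed in Section 3, and metrics of limited variation in Section 4. Section 5 treats the primal-dual problem considered in [5, 11].

## 2 Notation and background

We follow the terminology of [1]. The space $\mathcal H$ is a real Hilbert space and $\preccurlyeq$ is the Loewner order. A *metric* is a bounded self-adjoint operator $U$ such that $U\succcurlyeq\alpha\,\mathrm{Id}$ for some $\alpha>0$. We write $\|x\|_U^2=\langle Ux,x\rangle$ and $v\otimes v=\langle v,\cdot\rangle v$. The distance to a set $S$ is $d_S$. The symbol $[\mathsf P]$ equals $1$ if the statement $\mathsf P$ holds and $0$ otherwise.

In Sections 2–4, $A\colon\mathcal H\to2^{\mathcal H}$ is maximally monotone, $B\colon\mathcal H\to\mathcal H$ satisfies
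$$\langle x-y,Bx-By\rangle\ge\|Bx-By\|^2\quad\text{for all }x,y\in\mathcal H,$$
and $S=\operatorname{zer}(A+B)\ne\varnothing$. The case of a $\beta$-cocoercive operator reduces to this one upon multiplying $A$ and $B$ by a step size in $]0,\beta]$. For every metric $U$, the resolvent $J_{UA}=(\mathrm{Id}+UA)^{-1}$ is single-valued and everywhere defined [7, Lemma 3.7].

**Lemma 2.1** [6, Lemma 2.3]. *Let $(W_n)$ be a bounded sequence of metrics such that $W_n\succcurlyeq\mathrm{Id}$ and $(1+\eta_n)W_n\succcurlyeq W_{n+1}$, where $(\eta_n)$ is nonnegative and summable. Then $(W_ny)$ converges strongly for every $y\in\mathcal H$.*

With (1.1) we associate
$$r_n=U_n^{-1}(x_n-x_{n+1})\quad\text{and}\quad s_{n+1}=r_n+Bx_{n+1}-Bx_n.\tag{2.1}$$
Since $r_n-Bx_n\in Ax_{n+1}$, we have $s_n\in(A+B)x_n$ for $n\ge1$. We call $s_n$ the *residual*. If $A=0$, then $r_n=s_n=Bx_n$. We also set
$$a_n=s_n-r_n\quad\text{and}\quad b_n=s_{n+1}-r_n$$
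and, given $z\in S$,
$$\sigma_n=\langle s_n-Bx_n+Bz,\,x_n-z\rangle\ge0\quad\text{and}\quad\pi_n=\langle Bx_n-Bz,\,x_n-z\rangle\ge0.$$
Thus $\sigma_n+\pi_n=\langle s_n,x_n-z\rangle$. The quantities $s_n$, $a_n$, and $\sigma_n$ are defined for $n\ge1$. The following estimates are of a standard type.

**Lemma 2.2.** *Let $z\in S$. Then the following hold:*

(i) $\langle a_n,U_nr_n\rangle\ge0$ *and* $\langle b_n,U_nr_n\rangle\le-\|b_n\|^2$.

(ii) $\langle r_n,x_n-z\rangle\ge\|r_n\|_{U_n}^2-\|U_nr_n\|^2/4$.

(iii) *If $U_n\preccurlyeq2\,\mathrm{Id}$, then $\|s_{n+1}\|_{U_n}\le\|r_n\|_{U_n}$.*

(iv) *If $U_n\preccurlyeq\mathrm{Id}$, then $\|s_{n+1}\|_{U_n}^2+\|a_n\|_{U_n}^2+\|b_n\|_{U_n}^2\le\|s_n\|_{U_n}^2$.*

(v) *If $U_n\preccurlyeq\mathrm{Id}$, then*
$$\|x_{n+1}-z\|_{U_n^{-1}}^2+2\sigma_{n+1}\le\|x_n-z\|_{U_n^{-1}}^2-\tfrac23\pi_n-\tfrac14\|r_n\|_{U_n}^2.$$

(vi) *If $U_0=\mathrm{Id}$, then $\|x_1-z\|\le\|x_0-z\|$ and $\|s_1\|\le\|r_0\|\le\frac43\|x_0-z\|$.*

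*Proof.* (i): We have $a_n\in Ax_n-Ax_{n+1}$, $b_n=Bx_{n+1}-Bx_n$, and $U_nr_n=x_n-x_{n+1}$.

(ii): Set $y=Bx_n-Bz$. Then $\pi_n\ge\|y\|^2$ and
$$\langle r_n,x_{n+1}-z\rangle=\sigma_{n+1}+\pi_n-\langle y,U_nr_n\rangle\ge-\|U_nr_n\|^2/4.\tag{2.2}$$
Now add $\langle r_n,x_n-x_{n+1}\rangle=\|r_n\|_{U_n}^2$.

(iii)–(iv): By (i),
$$\|s_{n+1}\|_{U_n}^2\le\|r_n\|_{U_n}^2-2\|b_n\|^2+\|b_n\|_{U_n}^2\quad\text{and}\quad\|s_n\|_{U_n}^2\ge\|r_n\|_{U_n}^2+\|a_n\|_{U_n}^2.$$

(v): We have
$$\|x_{n+1}-z\|_{U_n^{-1}}^2=\|x_n-z\|_{U_n^{-1}}^2-2\langle r_n,x_{n+1}-z\rangle-\|r_n\|_{U_n}^2.$$
Insert the identity in (2.2) and use $2\langle y,U_nr_n\rangle\le\frac43\pi_n+\frac34\|r_n\|_{U_n}^2$.

(vi): Apply (v), (iii), and (ii). ∎

## 3 Main convergence result

Let $\mathcal H=\ell^2(I)$, where $I$ is any nonempty set. We call $A$ *separable* if $(x_i-y_i)(v_i-w_i)\ge0$ for every $i\in I$ whenever $v\in Ax$ and $w\in Ay$. Examples are $A=0$, normal cones to boxes, and subdifferentials of weighted $\ell^1$ norms. In this section, products, quotients, absolute values, tests, and inequalities between vectors are understood **coordinatewise**.

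**Theorem 3.1.** *Suppose that $A$ is separable, let $\delta\in\,]0,1/10]$, and let $x_0\in\mathcal H$. Compute $x_1$ and $s_1$ with $U_0=\mathrm{Id}$, and set $m_0=0$ and $p_1^0=p_1^+=p_1^-=x_1$. With the convention that $m_n/s_n=1$ where $s_n=0$, iterate*
$$
\begin{array}{l}
\text{for }n=1,2,\ldots\\
\left\lfloor\begin{array}{l}
m_n=m_{n-1}\text{ where }|s_n-m_{n-1}|\le|s_n|/2,\ \text{ and }m_n=s_n\text{ elsewhere}\\[1mm]
\theta_n^0=1-\tfrac12\,m_n/s_n-[\,s_n(p_n^0-x_n)>0\,]\\[1mm]
\theta_n^+=-\tfrac14[\,s_n<0\text{ and }x_n>p_n^+\,]\\[1mm]
\theta_n^-=-\tfrac14[\,s_n>0\text{ and }x_n<p_n^-\,]\\[1mm]
u_n=1+\delta(\theta_n^0+\theta_n^++\theta_n^-),\qquad U_n=\operatorname{diag}(u_n)\\[1mm]
\text{compute }x_{n+1},\ r_n,\ s_{n+1}\text{ by (1.1) and (2.1)}\\[1mm]
p_{n+1}^j=p_n^j+\theta_n^jr_n\quad\text{for }j\in\{0,+,-\}.
\end{array}\right.
\end{array}\tag{3.1}
$$
*Then the following hold, with an absolute constant $C$:*

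(i) $(1-\delta)\mathrm{Id}\preccurlyeq U_n\preccurlyeq(1+\delta)\mathrm{Id}$ *for every $n$.*

(ii) *$(x_n)$ converges strongly to a point in $S$.*

(iii) *$n\|s_n\|\to0$ and, for every $n\ge1$,*
$$\|s_n\|\le\frac{C\,d_S(x_0)}{\sqrt n+\delta n}.$$

(iv) *Suppose that $d_S(x_n)\le\kappa\|s_n\|^\vartheta$ for all $n\ge n_0$, where $\kappa\ge1$, $\vartheta\in\,]0,1]$, and $n_0\ge1$. If $\vartheta<1$, then $\|s_n\|=O(n^{-1/(1-\vartheta)})$. If $\vartheta=1$, then*
$$\|s_n\|\le2\exp\Big(-\frac{\delta(n-n_0)}{C\kappa}\Big)\|s_{n_0}\|\quad\text{for all }n\ge n_0.$$

The auxiliary variables affect the iterates only through the step sizes $u_n$. The memory $m_n$ lengthens the step of a coordinate whose residual has grown and shortens it when the residual has shrunk, which produces the acceleration. The marker $p_n^0$ restores a Fejér inequality. The markers $p_n^\pm$ make the orbit relatively compact.

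*Proof.* Let $n\ge1$. By construction, $|s_n-m_n|\le|s_n|/2$. Hence $m_n/s_n\in[1/2,3/2]$, and $m_n$ and the markers lie in $\mathcal H$. Separability gives $a_nr_n\ge0$. Since $s_n=r_n+a_n$,
$$r_ns_n\ge0\quad\text{and}\quad|s_n|=|r_n|+|a_n|.\tag{3.2}$$
We have $\theta_n^0\in[-3/4,-1/4]$ where $s_n(p_n^0-x_n)>0$, and $\theta_n^0\in[1/4,3/4]$ elsewhere. In each coordinate, at most one of $\theta_n^\pm$ is nonzero. Therefore
$$1-\delta\le u_n\le1+\tfrac34\delta,\qquad\theta_n^0r_n(x_n-p_n^0)\ge\tfrac14|r_n|\,|x_n-p_n^0|,\qquad\theta_n^\pm r_n(x_n-p_n^\pm)\ge0.\tag{3.3}$$
This proves (i). Moreover, for every $j\in\{0,+,-\}$,
$$x_{n+1}-p_{n+1}^j=x_n-p_n^j-(u_n+\theta_n^j)r_n,\quad\text{where}\quad0<u_n+\theta_n^j<2.\tag{3.4}$$

*Step 1: a Fejér inequality.* Let $z\in S$, and set $q_n=x_n-p_n^0$ and
$$V_n(z)=\|x_n-z\|^2+\delta\sum_j\|p_n^j-z\|^2.$$
The definition of $u_n$ yields $x_{n+1}-x_n+\delta\sum_j(p_{n+1}^j-p_n^j)=-r_n$. Expanding the squares, we obtain
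$$V_{n+1}(z)-V_n(z)=-2\langle r_n,x_n-z\rangle+\|u_nr_n\|^2+\delta\sum_j\|\theta_n^jr_n\|^2-2\delta\sum_j\langle\theta_n^jr_n,x_n-p_n^j\rangle.$$
Now $\sum_j(\theta_n^j)^2\le5/8$, and $\frac32u^2-2u+\frac58\delta\le-\frac13$ for $u\in[0.9,1.075]$. Thus Lemma 2.2(ii) and (3.3) give
$$V_{n+1}(z)\le V_n(z)-\tfrac13\|r_n\|^2-\tfrac\delta2\sum_{i\in I}|r_{n,i}\,q_{n,i}|.\tag{3.5}$$
By Lemma 2.2(vi), $V_1(z)\le1.3\|x_0-z\|^2$ and $\|r_0\|\le\frac43\|x_0-z\|$. Taking for $z$ the projection of $x_0$ onto $S$, we get
$$\sup_{n}d_S(x_n)\le2d_S(x_0),\qquad\sum_{n\ge0}\|r_n\|^2\le6d_S(x_0)^2,\qquad\sum_{n\ge1}\sum_{i\in I}|r_{n,i}\,q_{n,i}|<+\infty.\tag{3.6}$$
Lemma 2.2(iii) and item (i) yield $\|s_{n+1}\|^2\le\frac{11}9\|r_n\|^2$. Hence
$$\sum_{n\ge1}\|s_n\|^2\le8d_S(x_0)^2.\tag{3.7}$$

*Step 2: strong convergence.* The sequence $(p_n^+)$ is coordinatewise nondecreasing, and it is bounded in $\mathcal H$ by (3.5). It therefore converges strongly to some $p^+\in\mathcal H$. Likewise, $(p_n^-)$ decreases to some $p^-\in\mathcal H$. By (3.6), $\bar r=\sup_n|r_n|$ belongs to $\mathcal H$. We claim that
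$$x_n-p_n^+\le4(p_n^+-x_1)+2\bar r.$$
This holds for $n=1$. For the induction step, there are three cases in each coordinate.

* If $s_n\ge0$, then $x_{n+1}\le x_n$ and $p_{n+1}^+=p_n^+$.
* If $x_n\le p_n^+$, then $x_{n+1}-p_{n+1}^+\le2\bar r$ by (3.4).
* Otherwise $\theta_n^+=-1/4$, and the left-hand side increases by $(u_n-\frac14)|r_n|\le|r_n|=4(p_{n+1}^+-p_n^+)$.

The claim and its mirror image give
$$5(p^--x_1)-2\bar r\le x_n-x_1\le5(p^+-x_1)+2\bar r.$$
Order intervals in $\ell^2(I)$ are compact, so $(x_n)$ is relatively compact. Its cluster points lie in $S$, because $s_n\to0$ and the graph of $A+B$ is closed.

Next, (3.4) gives $|q_{n+1}^2-q_n^2|\le4|r_nq_n|+4r_n^2$. By (3.6), the right-hand side is summable over $n$ and $i$. Hence $\sup_n|q_n|\in\mathcal H$, and each coordinate of $(q_n^2)$ converges. Since $q_{n+1}-q_n\to0$, each coordinate of $(q_n)$ converges as well. By dominated convergence, $(q_n)$ converges strongly.

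Now let $z$ and $z'$ be cluster points of $(x_n)$. By (3.5), $V_n(z)-V_n(z')$ converges. Up to an additive constant, this difference equals
$$-2\big\langle(1+\delta)x_n-\delta q_n+\delta p_n^++\delta p_n^-,\ z-z'\big\rangle.$$
Hence $\langle x_n,z-z'\rangle$ converges, and $z=z'$. This proves (ii).

*Step 3: a decreasing energy for the residual.* In each coordinate, define for $t\in\mathbb R$
$$\nu_n(t)=[t>0]\big([x_n<p_n^0]+\tfrac14[x_n<p_n^-]\big)+[t<0]\big([x_n>p_n^0]+\tfrac14[x_n>p_n^+]\big),$$
$$h_n(t)=\big(1+\tfrac\delta2\big)t^2+\tfrac\delta2(t-m_n)^2-\delta\,\nu_n(t)\,t^2.$$
The function $h_n$ is continuously differentiable and quadratic on each half-line. It satisfies $h_n''\le2(1+\delta)$ and $h_n'(s_n)=2u_ns_n$. Define $\rho_n\ge0$ by $\rho_n^2=\sum_{i\in I}h_{n,i}(s_{n,i})$. Since $0\le\nu_n\le5/4$ and $|s_n-m_n|\le|s_n|/2$,
$$0.9\|s_n\|^2\le\rho_n^2\le1.1\|s_n\|^2.\tag{3.8}$$
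Recall that $s_n=r_n+a_n$ and $s_{n+1}-s_n=b_n-a_n$. Using $a_nr_n\ge0$ and $0\le1+\delta-u_n\le2\delta$, we find
$$
\begin{aligned}
h_n(s_{n+1})-h_n(s_n)&\le2u_n(r_n+a_n)(b_n-a_n)+(1+\delta)(b_n-a_n)^2\\
&\le2u_nr_nb_n-2(1+\delta-u_n)a_nb_n+(1+\delta-2u_n)a_n^2+(1+\delta)b_n^2\\
&\le2u_nr_nb_n-(1-5\delta)a_n^2+(1+3\delta)b_n^2.
\end{aligned}\tag{3.9}
$$
By (3.4), every gap $x_n-p_n^j$ moves in the direction of $-r_n$. Hence $\nu_{n+1}(t)\ge\nu_n(t)$ whenever $r_nt\ge0$. In a coordinate where $r_ns_{n+1}<0$, we have instead $|s_{n+1}|\le|b_n|$. Furthermore, in both cases of the memory update,
$$(s_{n+1}-m_n)^2-(s_{n+1}-m_{n+1})^2=(m_{n+1}-m_n)^2.$$
Consequently,
$$h_{n+1}(s_{n+1})-h_n(s_{n+1})\le-\tfrac\delta2(m_{n+1}-m_n)^2+\tfrac54\delta\,b_n^2.\tag{3.10}$$
Add (3.9) and (3.10), sum over $I$, and use $\langle u_nr_n,b_n\rangle\le-\|b_n\|^2$. As $\delta\le1/10$, this yields
$$\rho_{n+1}^2\le\rho_n^2-\tfrac12\|a_n\|^2-\tfrac\delta2\|m_{n+1}-m_n\|^2.\tag{3.11}$$

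*Step 4: each coordinate travels or dissipates energy.* Let $\ell\ge1$ be an integer, and fix a coordinate.

Suppose first that $m_k\ne m_{k-1}$ for some $k\in\{n+1,\dots,n+\ell\}$, and take the last such $k$. Then $m_{n+\ell}=m_k=s_k$, and therefore
$$|s_{n+\ell}|\le2|s_k|\le4|m_k-m_{k-1}|.$$
Suppose next that $m_n=\dots=m_{n+\ell}$. Then $s_n,\dots,s_{n+\ell}$ have a common sign, and $|s_{n+\ell}|\le3|s_k|$ for $n\le k\le n+\ell$. By (3.2), the coordinate moves monotonically during this period, so
$$|s_{n+\ell}|\le\frac3\ell\sum_{k=n}^{n+\ell-1}\big(|r_k|+|a_k|\big)\le\frac{3|x_{n+\ell}-x_n|}{(1-\delta)\ell}+3\Big(\sum_{k=n}^{n+\ell-1}a_k^2\Big)^{1/2}.$$
In both cases,
$$|s_{n+\ell}|\le\frac{10}{3\ell}|x_{n+\ell}-x_n|+\Big(\sum_{k=n}^{n+\ell-1}\big(9a_k^2+16(m_{k+1}-m_k)^2\big)\Big)^{1/2}.$$
Taking norms and using (3.11), we arrive at the key estimate
$$\|s_{n+\ell}\|\le\frac{10}{3\ell}\|x_{n+\ell}-x_n\|+\Big(\frac{32}\delta\big(\rho_n^2-\rho_{n+\ell}^2\big)\Big)^{1/2}.\tag{3.12}$$

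To bound the displacement, let $z$ be the projection of $x_n$ onto $S$. Since $2u_k-u_k^2/2\ge1$, Lemma 2.2(ii) gives $\|x_k-r_k-z\|\le\|x_k-z\|$. Thus $\|x_{k+1}-z\|\le\|x_k-z\|+\delta\|r_k\|$. For $k\ge n$, (3.2), (3.8), and (3.11) give $\|r_k\|\le\|s_k\|\le1.06\rho_n$. Hence
$$\|x_{n+\ell}-x_n\|\le2d_S(x_n)+0.106\,\ell\rho_n.$$
We claim that
$$\ell\rho_n\ge40\,d_S(x_n)\quad\Longrightarrow\quad\rho_{n+\ell}\le(1-\delta/400)\rho_n.\tag{3.13}$$
Suppose that the premise holds and the conclusion fails. Then $\rho_n>0$ and $\rho_n^2-\rho_{n+\ell}^2\le\delta\rho_n^2/200$. The right-hand side of (3.12) is then at most $(0.17+0.36+0.4)\rho_n=0.93\rho_n$. By (3.8), its left-hand side is at least $0.95\rho_n$, a contradiction.

*Step 5: the rates.* Let $1\le k\le n$, assume that $\rho_n>0$, and set $\Delta_k=\max\{\rho_k,\ \sup_{j\ge k}d_S(x_j)\}$. Put $k_0=k$ and, as long as $k_j\le n$,
$$k_{j+1}=k_j+\lceil40\Delta_k/\rho_{k_j}\rceil.$$
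Let $J$ be the last index such that $k_J\le n$. By (3.13), $\rho_n\le(1-\delta/400)^{J-j}\rho_{k_j}$ for $j\le J$. Therefore
$$n-k+1\le\sum_{j=0}^J\frac{41\Delta_k}{\rho_{k_j}}\le\frac{16400\,\Delta_k}{\delta\rho_n}.\tag{3.14}$$

(iii): By (3.6), (3.8), and Lemma 2.2(vi), $\Delta_1\le2d_S(x_0)$. Hence $\delta n\rho_n\le32800\,d_S(x_0)$. Since $(\rho_n)$ is nonincreasing, (3.7) and (3.8) give $\sqrt n\,\rho_n\le3d_S(x_0)$. Adding these inequalities and using (3.8) proves the bound with $C=35000$. By (ii) and (3.7), $\Delta_k\to0$. Taking $k=\lceil n/2\rceil$ in (3.14) shows that $n\rho_n\to0$.

(iv): If $\vartheta=1$, the premise of (3.13) holds for every $n\ge n_0$ with $\ell=\lceil43\kappa\rceil\le44\kappa$. Iterating (3.13) and using (3.8) gives the estimate. If $\vartheta<1$, repeat the derivation of (3.14) with $k_0=n_0$ and $k_{j+1}=k_j+\lceil43\kappa\rho_{k_j}^{\vartheta-1}\rceil$. As $(\rho_n)$ is bounded, these increments are $O(\rho_{k_j}^{\vartheta-1})$. Summing the geometric series gives $n-n_0+1=O(\rho_n^{\vartheta-1})$. ∎

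Every real Hilbert space is identified with some $\ell^2(I)$ by the choice of an orthonormal basis. The next result therefore imposes no structure on the space or on the operators.

**Corollary 3.2.** *Fix any orthonormal basis of $\mathcal H$ and let $\delta\in\,]0,1/10]$. Let $T\colon\mathcal H\to\mathcal H$ be $\phi$-averaged with $\phi\in\,]0,1]$, for instance a composition of averaged operators, and suppose that $\operatorname{Fix}T\ne\varnothing$. Iterate*
$$x_{n+1}=x_n+\frac1{2\phi}U_n(Tx_n-x_n),$$
*where $U_n$ is chosen as in Theorem 3.1 with $r_n=s_n=(x_n-Tx_n)/(2\phi)$. Then $(x_n)$ converges strongly to a point in $\operatorname{Fix}T$, $\|Tx_n-x_n\|=o(1/n)$, and*
$$\|Tx_n-x_n\|\le\frac{2\phi\,C\,d_{\operatorname{Fix}T}(x_0)}{\sqrt n+\delta n}\quad\text{for every }n\ge1.$$

*Proof.* Write $T=(1-\phi)\mathrm{Id}+\phi T'$, where $T'$ is nonexpansive. Then $B=(\mathrm{Id}-T)/(2\phi)=(\mathrm{Id}-T')/2$ is $1$-cocoercive. Apply Theorem 3.1 with $A=0$. ∎

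**Remark 3.3.** For $\delta=0$, strong convergence can fail [10], and the worst-case order is $1/\sqrt n$. In view of Theorem 3.1(ii), the hypothesis of (iv) holds whenever an error bound of order $\vartheta$ holds near the limit. Comparable rates under error bounds are known for restarted Halpern methods [9, 17, 19]. By contrast, (3.1) uses no iteration counter, norm, or scalar product: each step size depends only on the history of its own coordinate. The constant $C$ has not been optimized, and we make no claim about numerical performance.

**Remark 3.4.** Adapting step sizes coordinate by coordinate through sign tests is an old idea, used for instance in Rprop [20]. The term $\delta(s_n-m_n)/2$ in $u_ns_n$ resembles the reflected correction of [18], with the previous residual replaced by a lazily updated one. The markers are modeled on the dry friction elements of hysteresis theory [14].

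## 4 The forward-backward algorithm with slowly varying metrics

The metrics of Theorem 3.1 are not required to have summable variation. We first show that no rule with a prescribed summable variation can achieve the same rate.

When $A=0$, the error-free forward-backward algorithms of [11, Section 4] take the form
$$x_{n+1}=x_n-\gamma_nU_nBx_n,\quad\text{where}\quad0\le\gamma_n\|U_n\|\le2.\tag{4.1}$$
Here $\gamma_n$ is the product of the step size and the relaxation parameter, so (4.1) includes the overrelaxed and the extended versions. The following bounds hold even if the parameters and metrics are chosen with full knowledge of the problem.

**Proposition 4.1.** *Let $\mathcal H=\mathbb R^2$, let $\Omega$ be the rotation by $\pi/2$, let $\omega\in\,]0,1/4]$, and set $B=\omega^2\mathrm{Id}+\omega\sqrt{1-\omega^2}\,\Omega$. Then $B$ is $1$-cocoercive and $\operatorname{zer}B=\{0\}$. Let $(x_n)$ satisfy (4.1) with $\|x_0\|=R$. Then the following hold:*

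(i) *If (1.2) holds with $\eta_n\ge0$, then, for $0\le k\le n$,*
$$\|Bx_n\|^2\ge\frac\alpha\mu\,\omega^2R^2(1-2\omega)^{2k}(1-4\omega^2)^{n-k}\prod_{j=k}^{n-1}(1+\eta_j)^{-1}.$$

(ii) *If $\delta\in[0,1/2]$ and $U_n\succcurlyeq(1-\delta)\|U_n\|\mathrm{Id}$ for every $n$, then*
$$\|Bx_n\|^2\ge\omega^2R^2(1-4\omega^2-4\delta\omega)^n.$$

*Proof.* For every $x$, we have $\langle Bx,x\rangle=\|Bx\|^2=\omega^2\|x\|^2$. This proves the first assertions.

(i): Set $y_n=Bx_n$, so that $y_{n+1}=y_n-\gamma_nBU_ny_n$. Then $\|y_{n+1}\|\ge(1-2\omega)\|y_n\|$ and
$$(1+\eta_n)\|y_{n+1}\|_{U_{n+1}}^2\ge\|y_{n+1}\|_{U_n}^2\ge\|y_n\|_{U_n}^2-2\gamma_n\omega^2\|U_ny_n\|^2\ge(1-4\omega^2)\|y_n\|_{U_n}^2.$$
Use the first estimate up to index $k$ and the second one afterwards.

(ii): We have $\gamma_n\langle U_nBx_n,x_n\rangle\le2(\omega^2+\delta\omega)\|x_n\|^2$. Hence $\|x_{n+1}\|^2\ge(1-4\omega^2-4\delta\omega)\|x_n\|^2$. ∎

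Let $N\ge1$. Take $\omega=1/(4\sqrt N)$ and $k=\lfloor\sqrt N\rfloor$ in (i), and take $\omega=1/(8(\sqrt N+\delta N))$ in (ii). Bernoulli's inequality gives, respectively,
$$\|Bx_N\|\ge\frac R{10}\sqrt{\frac\alpha{\mu N}}\prod_{j=\lfloor\sqrt N\rfloor}^{N-1}(1+\eta_j)^{-1/2}\qquad\text{and}\qquad\|Bx_N\|\ge\frac R{13(\sqrt N+\delta N)}.\tag{4.2}$$

The proof of (i) shows that a change of metric can divide the squared residual, measured in that metric, by at most $1+\eta_n$. The next algorithm realizes this factor while staying close to the identity. The space $\mathcal H$ and the maximally monotone operator $A$ are now arbitrary.

**Proposition 4.2.** *Let $\delta\in\,]0,1/10]$, set $\varepsilon=\delta/150$, and let $R>0$ satisfy $d_S(x_0)\le R$. Compute $x_1$, $r_0$, and $s_1$ with $U_0=\mathrm{Id}$, and set $v_0=0$ and $\rho_0=\|r_0\|$. Iterate*
$$
\begin{array}{l}
\text{for }n=1,2,\ldots\\
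\left\lfloor\begin{array}{l}
w_n=0\text{ if }\|s_n\|\le\rho_{n-1},\ \text{ and }w_n=v_{n-1}\text{ otherwise}\\[1mm]
\text{choose }\tau_n\in[0,\varepsilon\|s_n\|/R]\\[1mm]
E_n=\tau_n\mathrm{Id}+(1-\tau_n)\,w_n\otimes w_n\\[1mm]
v_n=E_ns_n/\sqrt{\langle E_ns_n,s_n\rangle}\quad(v_n=0\text{ if }E_ns_n=0)\\[1mm]
U_n=\mathrm{Id}-v_n\otimes v_n,\qquad\rho_n=\|s_n\|_{U_n}\\[1mm]
\text{compute }x_{n+1},\ r_n,\ s_{n+1}\text{ by (1.1) and (2.1)}.
\end{array}\right.
\end{array}\tag{4.3}
$$
*Then the algorithm is well defined, and the following hold for $n\ge1$:*

(i) $\tau_n\le\delta/75$, $\ (1-\delta)\mathrm{Id}\preccurlyeq U_n\preccurlyeq\mathrm{Id}$, *and* $U_n\succcurlyeq(1-\tau_n)U_{n-1}$.

(ii) $\rho_n^2\le(1-\tau_n)\rho_{n-1}^2$ *and* $\rho_n^2\le5R^2/n$.

(iii) *$(x_n)$ converges weakly to a point in $S$.*

*Proof.* If $s_n=0$ for some $n$, the iterates are constant from then on and the claims are trivial from that index. We may thus assume that $s_n\ne0$.

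Let $z_0$ be the projection of $x_0$ onto $S$. For $z\in S$, set
$$V_n(z)=\|x_n-z\|_{U_{n-1}^{-1}}^2+2\sigma_n\quad\text{and}\quad\Phi_n=2\|v_n\|^2+\frac{\|v_n\|}R\langle v_n,x_n-z_0\rangle.$$
Whenever $\|x_n-z_0\|\le R$, we have $\|v_n\|^2\le\Phi_n\le3\|v_n\|^2$. We prove by induction on $n\ge1$ that
$$\|v_{n-1}\|^2\le\Phi_{n-1}\le\delta,\qquad\rho_{n-1}\le\rho_0,\qquad V_n(z_0)\le R^2.\tag{4.4}$$
For $n=1$, this follows from Lemma 2.2(v). Assume (4.4). Then $\|x_n-z_0\|\le R$. Lemma 2.2(iv) and (vi) give $\|s_n\|_{U_{n-1}}\le\rho_{n-1}\le4R/3$. Hence $\|s_n\|\le2R$ and $\tau:=\tau_n\le\delta/75$.

*Step 1: the change of metric.* Set $\widetilde U=\mathrm{Id}-w_n\otimes w_n$. Then $\widetilde U\succcurlyeq U_{n-1}$ and $\mathrm{Id}-E_n=(1-\tau)\widetilde U$. In both cases of the definition of $w_n$, we have $\|s_n\|_{\widetilde U}\le\rho_{n-1}$. Since $\langle v_n,s_n\rangle^2=\langle E_ns_n,s_n\rangle$,
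$$\rho_n^2=(1-\tau)\|s_n\|_{\widetilde U}^2\le(1-\tau)\rho_{n-1}^2.$$
By the Cauchy–Schwarz inequality, $v_n\otimes v_n\preccurlyeq F$ for every $F\succcurlyeq0$ such that $Fs_n=E_ns_n$. The choice $F=E_n$ gives $U_n\succcurlyeq(1-\tau)U_{n-1}$. The choice
$$F=w_n\otimes w_n+\tau\,\frac{(\widetilde Us_n)\otimes(\widetilde Us_n)}{\|s_n\|_{\widetilde U}^2},$$
together with the Sherman–Morrison formula, gives
$$U_n^{-1}\preccurlyeq U_{n-1}^{-1}+\frac\tau{1-\tau}\,\frac{s_n\otimes s_n}{\|s_n\|_{\widetilde U}^2}.\tag{4.5}$$

*Step 2: a Fejér inequality.* Let $z\in S$ satisfy $\|x_n-z\|\le2R$. Then
$$0\le\frac\tau{1-\tau}\,\frac{\langle s_n,x_n-z\rangle}{\|s_n\|_{\widetilde U}^2}\le\frac{2\varepsilon}{(1-\tau)(1-\delta)}\le\frac13.$$
By (4.5), it follows that $\|x_n-z\|_{U_n^{-1}}^2\le\|x_n-z\|_{U_{n-1}^{-1}}^2+(\sigma_n+\pi_n)/3$. Lemma 2.2(v) now yields
$$V_{n+1}(z)\le V_n(z)-\tfrac13\langle s_n,x_n-z\rangle-\tfrac14\|r_n\|_{U_n}^2.\tag{4.6}$$
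In particular, $V_{n+1}(z_0)\le R^2$.

*Step 3: $\Phi_n\le\delta$.* We have $\|v_n\|^2\le\|E_n\|\le\tau+\|w_n\|^2$. If $\|w_n\|^2\le\delta/4$, then $\Phi_n\le3(\delta/75+\delta/4)\le\delta$.

Otherwise $n\ge2$, $\|s_n\|>\rho_{n-1}$, and $w_n=v_{n-1}=:v$ satisfies $\|v\|^2>\delta/4$. Set $\lambda=\langle v,s_n\rangle$. By Lemma 2.2(iv),
$$\lambda^2=\|s_n\|^2-\|s_n\|_{U_{n-1}}^2>0.9\big(\|a_{n-1}\|^2+\|b_{n-1}\|^2\big).$$
Since $\|v\|^2\le0.1$, both $|\langle v,a_{n-1}\rangle|$ and $|\langle v,b_{n-1}\rangle|$ are less than $|\lambda|/3$. By the construction of $v_{n-1}$,
$$0\le\langle v,s_{n-1}\rangle=\lambda+\langle v,a_{n-1}-b_{n-1}\rangle.$$
Hence $\lambda>0$ and
$$\langle v,x_{n-1}-x_n\rangle=(1-\|v\|^2)\langle v,s_n-b_{n-1}\rangle\ge0.6\lambda.$$
Put $\hat v=v/\|v\|$, $\xi=\langle\hat v,s_n\rangle/\|s_n\|\in\,]0,1]$, and $\chi=2+\langle\hat v,x_n-z_0\rangle/R\in[1,3]$. Since $\|s_n\|/R\ge\tau/\varepsilon$, the last estimate implies
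$$\|v\|^2\chi\le\Phi_{n-1}-0.6\|v\|^2\xi\tau/\varepsilon\le\Phi_{n-1}-22\,\xi\tau.\tag{4.7}$$
Now set $f=(1-\tau)\|v\|^2$ and $\zeta=(\tau+f)/(\tau+f\xi^2)$. Then $f\ge15\tau$ and $\zeta\ge1$. A direct computation gives
$$v_n=\frac{\tau s_n/\|s_n\|+f\xi\hat v}{\sqrt{\tau+f\xi^2}}\quad\text{and}\quad\|v_n\|^2=f+\tau(2-\zeta)\le\tau+f.$$
The vector $v_n$ makes an acute angle with $\hat v$, and its component orthogonal to $\hat v$ has norm at most $\tau/\sqrt{\tau+f\xi^2}$. Therefore
$$\|v_n\|\,\big\|v_n-\|v_n\|\hat v\big\|\le\sqrt{\tau+f}\;\frac{\sqrt2\,\tau}{\sqrt{\tau+f\xi^2}}=\tau\sqrt{2\zeta}.$$
Combining this with (4.7), we get
$$\Phi_n\le\|v_n\|^2\chi+\tau\sqrt{2\zeta}\le\Phi_{n-1}+\tau\big((2-\zeta)\chi+\sqrt{2\zeta}-22\,\xi\big).$$
If $\zeta\ge6$, the last factor is at most $2-\zeta+\sqrt{2\zeta}\le0$. If $\zeta<6$, then $\xi^2\ge(f-5\tau)/(6f)\ge1/9$, and the factor is at most $3+\sqrt{12}-22/3<0$. Hence $\Phi_n\le\delta$.

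This completes the induction. It also proves (i) and the first part of (ii).

(ii): Lemma 2.2(v) at index $0$ and (4.6) give $\sum_{k\ge0}\|r_k\|_{U_k}^2\le4R^2$. By Lemma 2.2(iii), $\rho_{k+1}^2\le\|s_{k+1}\|^2\le\|r_k\|_{U_k}^2/0.9$. Since $(\rho_n)$ is nonincreasing, $n\rho_n^2\le5R^2$.

(iii): The sequence $(x_n)$ is bounded. Let $z$ and $z'$ be weak sequential cluster points, and set $y=z-z'$. Both points lie in $S$, because $s_n\to0$ and $A+B$ is maximally monotone. Both are within distance $R$ of $z_0$, so (4.6) applies to them for every $n$.

Thus $V_n(z)$ and $V_n(z')$ converge, the corresponding terms $\sigma_n$ tend to $0$, and $\sum_n|\langle s_n,y\rangle|<+\infty$. By subtraction, $\langle U_{n-1}^{-1}y,\,2x_n-z-z'\rangle$ converges.

It suffices to show that $(U_n^{-1}y)$ has a strong limit $y^*$. Indeed, passing to the two weakly convergent subsequences then gives $\langle y^*,y\rangle=-\langle y^*,y\rangle$. As $\langle y^*,y\rangle\ge\|y\|^2$, this forces $y=0$.

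If $\sum_n\tau_n<+\infty$, the limit exists by (i) and Lemma 2.1. If $\sum_n\tau_n=+\infty$, the Cauchy–Schwarz inequality gives
$$\langle v_n,y\rangle^2\le(1-\tau_n)\langle w_n,y\rangle^2+\tau_n\frac{\langle s_n,y\rangle^2}{\|s_n\|^2}\le(1-\tau_n)\langle v_{n-1},y\rangle^2+\frac{\varepsilon\|y\|}R|\langle s_n,y\rangle|.$$
The last term is summable. Hence $\langle v_n,y\rangle\to0$, and $U_n^{-1}y\to y$. ∎

We can now match the two propositions. A *problem* means data $(\mathcal H,A,B,x_0)$ as in Section 2 with $d_S(x_0)\le R$.

**Theorem 4.3.** *Let $R>0$ and $\delta\in\,]0,1/10]$. Then the following hold for algorithm (1.1):*

(i) *Let $N\ge2$ and $P\ge1$. Set $\mathcal E=R/\min\{\sqrt{PN},\ \sqrt N+\delta N\}$, and consider the constraints*
$$(1-\delta)\mathrm{Id}\preccurlyeq U_n\preccurlyeq\mathrm{Id},\qquad(1+\eta_n)U_{n+1}\succcurlyeq U_n,\qquad\eta_n\ge0,\qquad\prod_n(1+\eta_n)\le P.\tag{4.8}$$
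*There is a rule for choosing $(\tau_n)$ in (4.3) that, on every problem, satisfies (4.8) and gives $\|s_N\|\le1000\,\mathcal E$. Conversely, there is a planar problem on which every sequence of metrics satisfying (4.8) gives $\|s_N\|\ge\mathcal E/13$.*

(ii) *Take $\tau_n=\min\{2/(n+2),\ \varepsilon\|s_n\|/R\}$ in (4.3). On every problem, (1.2) holds with $\alpha=1-\delta$, $\mu=1$, and $\eta_n=2/(n+1)$, the iterates converge weakly to a point in $S$, and*
$$\|s_n\|\le\frac{320R}{\delta n}\quad\text{for every }n\ge1.$$

(iii) *Let $c\in[0,2[$ and $N\ge1$. There is a planar problem on which every sequence of metrics satisfying (1.2) with $\eta_n=c/(n+1)$ gives*
$$\|s_N\|\ge\frac R{20}\sqrt{\frac\alpha\mu}\;N^{-1/2-c/4}.$$

*Proof.* In algorithm (4.3), we have $\rho_n\le\|s_n\|\le1.06\rho_n$.

(i): The lower bound follows from (4.2), using the first or the second problem according to which term realizes the minimum in $\mathcal E$.

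For the upper bound, set $k=\lceil N/2\rceil$ and take $\tau_n=0$ for $n\le k$. For $n>k$, take the largest $\tau_n\in[0,\varepsilon\|s_n\|/R]$ such that $\prod_{j\le n}(1-\tau_j)\ge1/P$. By Proposition 4.2(i), (4.8) holds with $1+\eta_{n-1}=(1-\tau_n)^{-1}$. We may assume that $\rho_N>0$.

If $\prod_{j\le N}(1-\tau_j)=1/P$, Proposition 4.2(ii) gives $\rho_N^2\le\rho_k^2/P\le10R^2/(PN)$. Otherwise $\tau_n=\varepsilon\|s_n\|/R$ for $k<n\le N$, and therefore
$$\frac1{\rho_n}-\frac1{\rho_{n-1}}\ge\frac{1-\sqrt{1-\tau_n}}{\rho_n}\ge\frac\varepsilon{2R}.$$
Since $N-k\ge N/3$, summation yields $\delta N\rho_N\le900R$. We also have $\sqrt N\rho_N\le\sqrt5R$. In both cases, $\|s_N\|\le1000\,\mathcal E$.

(ii): Since $(1-\tau_{n+1})^{-1}\le1+2/(n+1)$, Proposition 4.2 gives every claim except the rate. Set $t_n=(n+1)(n+2)\rho_n^2$. If $\tau_n=2/(n+2)$, then $t_n\le t_{n-1}$. Otherwise $\rho_n\le2R/(\varepsilon(n+2))$, so $t_n\le4R^2/\varepsilon^2$. As $t_0\le4R^2$, induction gives $t_n\le4R^2/\varepsilon^2$ for all $n$. Hence $\rho_n\le300R/(\delta n)$.

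(iii): Use the first bound in (4.2), together with
$$\prod_{j=\lfloor\sqrt N\rfloor}^{N-1}\Big(1+\frac c{j+1}\Big)\le\Big(\frac N{\lfloor\sqrt N\rfloor}\Big)^c\le(2\sqrt N)^c.\qquad∎$$

**Remark 4.4.** Fix $\alpha$, $\mu$, and a summable sequence $(\eta_n)$. By (4.2), no choice of metrics, step sizes, and relaxations in the forward-backward algorithms of [7, 11] improves the worst-case order $1/\sqrt n$. The second bound in (4.2), applied with $2\delta$, shows that the estimate in Theorem 3.1(iii) is optimal in both $n$ and $\delta$.

The operator of Proposition 4.1 satisfies a linear error bound with $\kappa=1/\omega$. Summable variation therefore cannot produce a linear rate better than $(1-4/\kappa^2)^{1/2}$ on it. Moreover, the exponent $\delta/\kappa$ in Theorem 3.1(iv) has the optimal order when $\delta\kappa\ge1$.

For $0<c<2$, we do not know whether the exponent in Theorem 4.3(iii) is attained.

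**Remark 4.5.** Shrinking the metric along the current residual is the principle of Shor's space dilation methods [21]. In (4.3), it is followed by a compression to rank one that leaves $\|s_n\|_{U_n}$ unchanged and keeps the metric well conditioned. Proximity operators in such metrics reduce to a scalar equation [2]. When $A=0$, the step is explicit.

## 5 A composite monotone inclusion problem

We conclude with the primal-dual problem of [5], which is also treated in [11, Section 5]. Several composite terms are covered by letting $\mathcal G$ be a product space.

**Problem 5.1.** Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces, let $h\in\mathcal H$, let $g\in\mathcal G$, and let $L\colon\mathcal H\to\mathcal G$ be linear and bounded. Let $A$ be maximally monotone and let $B$ be $\beta$-cocoercive on $\mathcal H$, where $\beta>0$. Let $G$ and $D$ be maximally monotone on $\mathcal G$, with $D$ being $\beta$-strongly monotone, and set $G\,\square\,D=(G^{-1}+D^{-1})^{-1}$. Find $(x,v)\in\mathcal H\oplus\mathcal G$ such that
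$$h-L^*v\in Ax+Bx\quad\text{and}\quad v\in(G\,\square\,D)(Lx-g).$$

The solutions are the zeros of $M+K+Q$, where
$$M(x,v)=(Ax-h)\times(G^{-1}v+g),\qquad K(x,v)=(L^*v,-Lx),\qquad Q(x,v)=(Bx,D^{-1}v).$$
The operators $M$ and $K$ are maximally monotone, and $Q$ is $\beta$-cocoercive.

**Corollary 5.2.** *Suppose that Problem 5.1 has a solution. Fix an orthonormal basis of $\mathcal H\oplus\mathcal G$, let $\gamma\in\,]0,2\beta[$, let $\delta\in\,]0,1/10]$, and let $w_0\in\mathcal H\oplus\mathcal G$. Iterate*
$$y_n=J_{\gamma K}w_n,\qquad z_n=J_{\gamma M}(2y_n-w_n-\gamma Qy_n),\qquad w_{n+1}=w_n+\tfrac12U_n(z_n-y_n),$$
*where $U_n$ is chosen as in Theorem 3.1 for the sequence $(w_n)$, with $r_n=s_n=(y_n-z_n)/2$. Then $(z_n)$ converges strongly to a solution, and the distance from $0$ to $(M+K+Q)z_n$ is $o(1/n)$.*

*Proof.* Davis and Yin [8] proved that, for maximally monotone $M$ and $K$, $\beta$-cocoercive $Q$, and $\gamma\in\,]0,2\beta[$, the operator
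$$T=\mathrm{Id}-J_{\gamma K}+J_{\gamma M}\circ(2J_{\gamma K}-\mathrm{Id}-\gamma Q\circ J_{\gamma K})$$
is averaged and satisfies $J_{\gamma K}(\operatorname{Fix}T)=\operatorname{zer}(M+K+Q)$.

We have $Tw_n-w_n=z_n-y_n$. By Corollary 3.2 with $\phi=1$, $(w_n)$ converges strongly to some $w\in\operatorname{Fix}T$, and $\|z_n-y_n\|=o(1/n)$. Hence $z_n\to J_{\gamma K}w$, which is a solution. Finally, $w_n=y_n+\gamma Ky_n$ implies
$$\gamma^{-1}(y_n-z_n)+(K+Q)z_n-(K+Q)y_n\in(M+K+Q)z_n,$$
and $K+Q$ is Lipschitz continuous. ∎

**Remark 5.3.** The strong convergence results of [11, Section 5] require demiregularity. Corollary 5.2 needs no such assumption, at the cost of one evaluation of the linear resolvent $J_{\gamma K}$ per iteration.
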